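\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\Viol}{\mathrm{Viol}}

\begin{document}
\begin{frontmatter}

\title{Multi-period segmented isotonic bidding: Learning stepwise curves and unknown limits at the minimax rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Segmented isotonic regression turns price-consumption data into a bid with at most $K$ steps for one trading period. Flexible consumers, however, obey ramp and energy limits that couple the periods, and these limits are as unknown as their utility. This paper gives a polynomial-time algorithm that learns a multi-period bid, made up of $m$ monotone curves with at most $K$ steps each, from $I$ noisy observations. Its average loss of surplus and its average violation of each unknown limit are $\mathcal{O}(\sqrt{\log(mI)/I}+K^{-2})$. The bound does not otherwise depend on the number of periods. It allows prices to react to the bids, and it needs neither strong concavity nor a condition number. It follows from a dominance property inherited from isotonic regression, for which we prove that this rate is minimax up to a constant factor. As a consequence, the objective and the right-hand side of a linear program can be learned together from noisy optimal solutions in polynomial time. Under standard complexity assumptions, the constraint matrix cannot, and the term in $K$ cannot be dropped even if the consumers behave exactly as a two-step bid.
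\end{abstract}

\end{frontmatter}

\section{Introduction}

This paper concerns the bid that a pool of flexible consumers should place in a day-ahead electricity market when all we have is a record of prices and noisy meter readings. For a single period, a bid is a non-increasing curve with at most $K$ steps. \citet{bucarey} compute the least-squares fit of such a curve exactly. They thereby solve, consistently and in polynomial time, an inverse optimization problem with unknown parameters in its constraints, and they leave the multivariate case open. That case is the relevant one for flexible demand. A battery or a deferrable load reacts to the prices of the whole day, subject to ramp and energy limits that the bidder does not know.

We give a solution for any number of periods. We attach a $K$-step curve to each of $m$ linear quantities, such as hourly consumptions, ramps and cumulative energies, and update the curves after each day. Over $I$ days, the cleared schedules fall short of the pool's optimal surplus, and exceed each of its limits, by an average of
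\begin{equation}\label{eq:rate}
\mathcal{O}\left(\sqrt{\frac{\log (mI)}{I}}+\frac{1}{K^2}\right).
\end{equation}
Up to the logarithm, this is the best possible rate even for one period. The least-squares fit itself is not what extends to many periods, since it becomes NP-hard to approximate. We extend another feature of the isotonic fit: it is both cheaper and less dispersed than the data.

Our work draws on three lines of research.
\begin{description}
\item[\textbf{Statistical regression}.] The univariate problem is also known as reduced isotonic regression. \citet{hardwick} solve it in $\mathcal{O}(KI)$ time, and \citet{gao} determine its statistical risk. Isotonic regression with $d$ covariates has a squared risk that decays only as $I^{-1/d}$ \citep{han}. For vector responses, \citet{bao} fit cyclically monotone maps, which are not required to have the form of a bid. We use the structure of the bid to avoid a rate that deteriorates with the dimension. The order $K^{-2}$ is classical for a \emph{known} utility, both in approximation theory \citep{rote} and in priority pricing \citep{wilson}.

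\item[\textbf{Inverse optimization}.] \citet{saez} pose the estimation of a multi-period bid with unknown utilities and limits as a bilevel program, which they solve heuristically. \citet{aswani} prove that the convex estimators of \citet{keshavarz} and \citet{bertsimas} are inconsistent under noise, and that the consistent least-squares formulation is NP-hard. Their polynomial-time alternative relies on kernel smoothing and does not cover unknown constraints. When the feasible set is known, a linear objective can be learned efficiently \citep{barmann,gupta}, also from noisy decisions \citep{li}. Unknown constraints are treated by \citet{jabbari} for exact observations, by \citet{dong} through mixed-integer updates and under a condition that makes the loss convex, and by \citet{ren} through training problems that are nonconvex in general. We know of no earlier method that learns an objective and right-hand sides together from noisy solutions with polynomial time and sample size. Our forward problems are the monotropic programs of \citet{rockafellar}, which include linear programs and separable convex network flows.

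\item[\textbf{Online learning}.] Our algorithm is an approachability strategy in the sense of \citet{blackwell}, implemented with multiplicative weights as in \citet{lee}. Multiplicative weights were brought to inverse optimization by \citet{barmann}. Replacing a convex function with a tangent in order to cancel noise is familiar from the Isotron \citep{kalai} and from omniprediction \citep{gopalan}. The reduction to hinge functions appears in \citet{kleinberg}, and \citet{noarov} produce vector forecasts that are unbiased on many prescribed events. Our update factor is taken from \citet{catoni}. What we add is that a short list of such tests certifies both optimality and feasibility for the unknown program, and that the tests can be passed by a $K$-step bid fixed \emph{before} the price is known.
\end{description}

Section~\ref{s:def} states the problem. Section~\ref{s:alg} presents the algorithm and proves \eqref{eq:rate}. Section~\ref{s:rec} derives bids with hard limits and least-squares consistency. Section~\ref{s:lower} contains the statistical and computational lower bounds, and Section~\ref{s:conc} concludes.

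\section{Problem definition}\label{s:def}

A day has $d$ periods, and a \emph{schedule} is a point of a known nonempty polytope $X\subseteq[0,1]^d$. We are given affine functions $a_1,\ldots,a_m$ on $\mathbb{R}^d$ that map $X$ into $[0,1]$, which we call \emph{quantities}. Examples are the consumption $x_k$, the rescaled ramp $(1+x_{k+1}-x_k)/2$ and the rescaled energy $(x_1+\cdots+x_k)/k$. The monetary unit is chosen so that all price vectors satisfy $\|p\|_1\le 1$. We write $u_+=\max\{u,0\}$.

\begin{definition}
A \emph{$K$-step bid} is a list $f_1,\ldots,f_m$ of non-increasing, piecewise constant real functions on $[0,1]$ with at most $K$ steps each. At price $p$, the bid is \emph{cleared} at a maximizer over $X$ of
\begin{equation}\label{eq:clear}
\sum_{j=1}^m\int_0^{a_j(x)}f_j(s)\,ds-p\cdot x .
\end{equation}
\end{definition}

The case $d=m=1$ is the bidding curve of \citet{bucarey}. Each day $i=1,\ldots,I$ runs as follows.
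\begin{enumerate}
\item The bidder sees features $z_i\in[0,1]^r$, such as a weather forecast, with $z_{i1}=1$. It then submits a $K$-step bid.
\item The market announces a price $p_i$ and a maximizer $h_i$ of \eqref{eq:clear}.
\item The pool chooses a schedule $x_i\in X$. The bidder sees only $y_i=x_i+\xi_i$.
\end{enumerate}
Features, prices and schedules may depend in any way on earlier events, including the bids. Let $\E_i$ denote expectation given everything that precedes $\xi_i$. Our only probabilistic assumption is that, for a known $\sigma$ and all $k$ and $j$,
\begin{equation}\label{eq:noise}
\E_i\,\xi_i=0,\qquad \E_i\,\xi_{ik}^2\le\sigma^2,\qquad \E_i\,(a_j(y_i)-a_j(x_i))^2\le\sigma^2 .
\end{equation}
A historical data set fits this protocol, as the bidder can compute $h_i$ itself. Whenever we clear a bid ourselves, we take the lexicographically smallest maximizer.

We call the pool \emph{rational} if each $x_i$ solves, for $(z,p)=(z_i,p_i)$, the forward problem
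\begin{subequations}\label{eq:FP}
\begin{align}
\max_{x\in X}\enskip& S(x;z,p)=\sum_{j=1}^m\sum_{l=1}^r z_l\,U_{jl}(a_j(x))-p\cdot x\\
\textrm{s.t.}\enskip& a_j(x)\le b_j,\enskip\forall j\le m .
\end{align}
\end{subequations}
Both the limits $b_j\in[0,1]$ and the concave Lipschitz functions $U_{jl}$ on $[0,1]$ are unknown. So is the sum $L$ of their Lipschitz constants. A lower limit on $a_j$ is expressed by adding $1-a_j$ to the list of quantities. We judge the bids by
\begin{align*}
\Loss&=\frac1I\sum_{i=1}^I\big(S(x_i;z_i,p_i)-S(h_i;z_i,p_i)\big),\\
\Viol_j&=\frac1I\sum_{i=1}^I(a_j(h_i)-b_j)_+ .
\end{align*}
Both will be controlled through a number that involves neither $U$ nor $b$.

\begin{definition}
The \emph{deficit} $D$ is the smallest number such that
\begin{subequations}\label{eq:D}
\begin{align}
\frac1I\sum_{i=1}^I p_i\cdot(h_i-x_i)&\le D,\label{eq:D1}\\
\frac1I\sum_{i=1}^I z_{il}\Big[\big(\varsigma(a_j(h_i)-s)\big)_+-\big(\varsigma(a_j(x_i)-s)\big)_+\Big]&\le D\label{eq:D2}
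\end{align}
\end{subequations}
for all $j\le m$, $l\le r$, $s\in[0,1]$ and $\varsigma\in\{-1,1\}$.
\end{definition}

Note that $0\le D\le1$. For $d=m=r=1$, the non-increasing isotonic fit $h$ of points $(p_i,x_i)$ has deficit zero. Indeed, \eqref{eq:D1} is the optimality condition of the fit in the direction $-p$, and \eqref{eq:D2} is Jensen's inequality on each block. Our task is to achieve a small deficit in any dimension, with $K$ steps per curve, and without observing the $x_i$.

\section{Bidding algorithm}\label{s:alg}

\subsection{Properties and problem reformulation}

We first check that a small deficit is enough for all forward problems at once.

\begin{lemma}\label{l:deficit}
For any schedules $x_i\in X$ and any utilities $U_{jl}$ as above, $\Loss\le(1+2L)D$. If $a_j(x_i)\le b_j$ for all $i$, then $\Viol_j\le D$.
\end{lemma}

\begin{proof}
Let $C$ be convex and $\lambda$-Lipschitz on $[0,1]$, with minimizer $u_0$. Integrating its derivative on each side of $u_0$ gives
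\[
C(u)=C(u_0)+\int(u-s)_+\,d\mu^+(s)+\int(s-u)_+\,d\mu^-(s),
\]
where $\mu^+$ and $\mu^-$ are nonnegative measures on $[0,1]$, each of mass at most $\lambda$. Apply this to each $-U_{jl}$, integrate \eqref{eq:D2} against the resulting measures, and add \eqref{eq:D1}. The second claim is \eqref{eq:D2} with $l=1$, $s=b_j$ and $\varsigma=1$.
\end{proof}

We now restrict $s$ to the grid $\mathcal{G}=\{0,1/I,\ldots,1\}$. Each tuple $e=(j,l,s,\varsigma)$ with $s\in\mathcal{G}$ is a \emph{test}, for which we set
\[
\ell_{ie}(x)=\varsigma\, z_{il}\,(a_j(x)-s),\qquad \varphi_{ie}(x)=(\ell_{ie}(x))_+ .
\]
One more test, $e=0$, stands for the payment: $\varphi_{i0}(x)=\ell_{i0}(x)=p_i\cdot x$. There are $M=1+2mr(I+1)$ tests. Moving $s$ to the nearest grid point changes each of the two hinges in \eqref{eq:D2} by at most $1/(2I)$. Hence
\begin{equation}\label{eq:grid}
D\le\frac1I+\max_e\frac1I\sum_{i=1}^I\big(\varphi_{ie}(h_i)-\varphi_{ie}(x_i)\big).
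\end{equation}

Given positive weights $w_{ie}$ with sum $W_i$, define
\begin{align}
F_i(x)&=\sum_e w_{ie}\varphi_{ie}(x)=w_{i0}\Big(p_i\cdot x+\sum_{j=1}^m C_{ij}(a_j(x))\Big),\label{eq:F}\\
C_{ij}(u)&=\frac1{w_{i0}}\sum_{l,s,\varsigma}w_{i,(j,l,s,\varsigma)}\,z_{il}\,\big(\varsigma(u-s)\big)_+ .\label{eq:C}
\end{align}
The functions $C_{ij}$ are convex and do not depend on $p_i$. Thus the curves $-C_{ij}'$ form a bid, and by clearing it the market minimizes $F_i$, whatever the price turns out to be. These curves may have up to $I$ steps. The next lemma, a grid version of a classical bound, reduces the number to $K$.

\begin{lemma}\label{l:steps}
Let $C$ be convex and piecewise linear on $[0,1]$, with kinks in $\mathcal{G}$ and total increase in slope $\Delta$. In $\mathcal{O}(I)$ operations one can find a convex piecewise linear $\widetilde C$ with at most $K$ pieces and kinks in $\mathcal{G}$ such that $C\le\widetilde C\le C+\Delta/(2K^2)$.
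\end{lemma}

\begin{proof}
Let $\mu$ be the measure on $(0,1)$ that records the jumps of $C'$. Put $s_0=0$. While $s_k<1$, let $s_{k+1}>s_k$ be the largest grid point with
\[
(s_{k+1}-s_k)\,\mu\big((s_k,s_{k+1})\big)\le 2\Delta/K^2 .
\]
The point $s_k+1/I$ always qualifies. Let $\widetilde C$ interpolate $C$ at the points $s_k$. On an interval of length $\lambda$, a hinge lies within $\lambda/4$ of its chord. This gives the error bound.

Suppose that there are more than $K$ pieces. For $0\le k<K$, write $\lambda_k=s_{k+1}-s_k\ge1/I$ and $\mu_k=\mu((s_k,s_{k+1}])$. The maximality of $s_{k+1}$ gives $2\lambda_k\mu_k\ge(\lambda_k+1/I)\mu_k>2\Delta/K^2$. Therefore $\sum_{k<K}\sqrt{\lambda_k\mu_k}>\sqrt\Delta$. This contradicts the Cauchy--Schwarz inequality, because $\sum_k\lambda_k\le1$ and $\sum_k\mu_k\le\Delta$.
\end{proof}

If $K\ge I$ we simply take $\widetilde C=C$. Accordingly, let $\delta_K=1/(2K^2)$ for $K<I$ and $\delta_K=0$ for $K\ge I$.

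To update the weights we need information on $\varphi_{ie}(x_i)$. The value $\varphi_{ie}(y_i)$ will not do, because noise biases it upwards and so hides violations. An affine minorant of $\varphi_{ie}$ errs in the safe direction. The next lemma chooses the minorants so that their weighted sum loses almost nothing.

\begin{lemma}\label{l:dual}
Given the weights, $z_i$ and $p_i$, one linear program yields numbers $\theta_{ie}\in\mathcal{G}$, with $\theta_{i0}=1$, such that
\[
\sum_e w_{ie}\theta_{ie}\ell_{ie}(x)\ \ge\ \min_X F_i-\frac{W_i}{I},\qquad\forall x\in X .
\]
\end{lemma}

\begin{proof}
We have $F_i(x)=\max_\theta\sum_e w_{ie}\theta_e\ell_{ie}(x)$, where $\theta_0=1$ and the other $\theta_e$ range over $[0,1]$. By the minimax theorem, some $\theta$ satisfies $\min_{x\in X}\sum_e w_{ie}\theta_e\ell_{ie}(x)=\min_XF_i$. Dualizing the minimum over $X$ turns the search for $\theta$ into a linear program. Now round each $\theta_e$ down to $\mathcal{G}$. Since $|\ell_{ie}|\le1$ on $X$ for $e\ne0$, the sum changes by at most $W_i/I$.
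\end{proof}

\subsection{Multiplicative-weights solution approach}

Let $V=1+\sigma^2$ and $\psi(u)=1+u+u^2/2>0$. Algorithm~\ref{alg} raises the weight of the tests that the bids appear to fail. It needs no information on $U$, $b$ or $L$.

\begin{algorithm}[htpb]
\caption{Multi-period bidding with $K$-step curves}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} Set $w_{1e}=1$ for all tests $e$. Choose a rational $\eta$ with $1\le\eta\sqrt{VI/\ln M}\le2$.
\FOR{$i\in\{1,\ldots,I\}$}
\STATE Read $z_i$. Form $C_{ij}$ by \eqref{eq:C} and $\widetilde C_{ij}$ by Lemma~\ref{l:steps}, for $j\le m$.
\STATE Submit the curves $f_j=-\widetilde C_{ij}'$.
\STATE Read $p_i$ and $h_i$. Compute the $\theta_{ie}$ by Lemma~\ref{l:dual}.
\STATE Read $y_i$. Compute the scores $g_{ie}=\varphi_{ie}(h_i)-\theta_{ie}\ell_{ie}(y_i)$.
\STATE Set $w_{i+1,e}=w_{ie}\,\psi(\eta g_{ie})$ for all $e$.
\ENDFOR
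\end{algorithmic}
\end{algorithm}

\begin{prop}\label{p:scores}
Let $\bar g_{ie}=\E_i\,g_{ie}$ and $\delta=\delta_K+1/I$. On every day $i$:
\begin{enumerate}
\item $\bar g_{ie}\ge\varphi_{ie}(h_i)-\varphi_{ie}(x_i)$ for all $e$,
\item $\E_i\,g_{ie}^2\le V$ for all $e$,
\item $\sum_e w_{ie}\bar g_{ie}\le\delta W_i$.
\end{enumerate}
\end{prop}

\begin{proof}
The number $\theta_{ie}$ is computed before $y_i$ is read, and $\ell_{ie}$ is affine. Hence $\bar g_{ie}=\varphi_{ie}(h_i)-\theta_{ie}\ell_{ie}(x_i)$. Claim 1 follows from $\theta_{ie}\ell_{ie}\le\varphi_{ie}$.

For $e\neq0$, put $A=\ell_{ie}(h_i)$ and $B=\ell_{ie}(x_i)$. The numbers $|A|$, $|B|$ and $|A-B|$ are at most one. The mean $\bar g_{ie}$ lies between $A_+$ and $A_+-B=\max\{A-B,-B\}$, so $|\bar g_{ie}|\le1$. Also $|\bar g_{i0}|\le\|p_i\|_1\le1$. By \eqref{eq:noise}, each score has conditional variance at most $\sigma^2$; for $e=0$ this uses Minkowski's inequality. Claim 2 follows.

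Let $\widetilde F_i$ be the right-hand side of \eqref{eq:F} with $\widetilde C_{ij}$ in place of $C_{ij}$. The slope increases of the $C_{ij}$ add up to at most $W_i/w_{i0}$, so Lemma~\ref{l:steps} gives $F_i\le\widetilde F_i\le F_i+\delta_KW_i$ on $X$. The cleared schedule $h_i$ minimizes $\widetilde F_i$, and therefore $F_i(h_i)\le\min_XF_i+\delta_KW_i$. Subtracting the inequality of Lemma~\ref{l:dual} at $x=x_i$ proves claim 3.
\end{proof}

We can now state the main result. Throughout the paper,
\[
\varepsilon_I=3\sqrt{\frac{(1+\sigma^2)\ln M}{I}}+\frac2I .
\]

\begin{thm}\label{t:main}
Algorithm~\ref{alg} submits $K$-step bids and runs in polynomial time on rational data. For any features, prices and schedules $x_i\in X$, and any noise satisfying \eqref{eq:noise},
\[
\E D\le\varepsilon_I+\delta_K .
\]
Moreover, for $0<\beta<1$, $D\le\varepsilon_I+\delta_K+2\ln(1/\beta)\sqrt{V/I}$ with probability at least $1-\beta$. In particular, if the pool is rational,
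\[
\E\,\Loss\le(1+2L)(\varepsilon_I+\delta_K),\qquad \E\max_j\Viol_j\le\varepsilon_I+\delta_K .
\]
\end{thm}

\begin{proof}
Claims 2 and 3 of Proposition~\ref{p:scores} give $\E_iW_{i+1}\le W_i(1+\eta\delta+\eta^2V/2)$. Hence
\begin{equation}\label{eq:W}
\E W_{I+1}\le M\exp(I\eta\delta+I\eta^2V/2).
\end{equation}
Since $\psi(u)\psi(-u)=1+u^4/4\ge1$, we also have
\[
\E_i\frac1{\psi(\eta g_{ie})}\le\E_i\,\psi(-\eta g_{ie})\le\exp(-\eta\bar g_{ie}+\eta^2V/2).
\]
Let $Z_e=\exp(\eta\sum_i\bar g_{ie})/w_{I+1,e}$. Conditioning on one day at a time, we obtain
\begin{equation}\label{eq:Z}
\E Z_e\le\exp(I\eta^2V/2).
\end{equation}

Put $R=\max_e\sum_i\bar g_{ie}$. Then $\exp(\eta R)\le W_{I+1}\sum_eZ_e$. The Cauchy--Schwarz inequality, \eqref{eq:W} and \eqref{eq:Z} yield
\[
\E\exp(\eta R/2)\le M\exp(I\eta\delta/2+I\eta^2V/2).
\]
By Jensen's inequality,
\[
\frac{\E R}{I}\le\delta+\eta V+\frac{2\ln M}{\eta I}\le\delta+3\sqrt{\frac{V\ln M}{I}},
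\]
where we used $c+2/c\le3$ for $1\le c\le2$. By Markov's inequality, $R/I$ exceeds this bound by more than $2\ln(1/\beta)/(\eta I)$ with probability at most $\beta$, and $1/(\eta I)\le\sqrt{V/I}$. Inequality \eqref{eq:grid} and claim 1 of Proposition~\ref{p:scores} give $D\le R/I+1/I$. This proves the bounds on $D$. Lemma~\ref{l:deficit} gives the others.

It remains to check that the numbers do not grow too long. Each weight is a product of at most $I$ factors, built from the data, $\eta$, $h_i$ and $\theta_{ie}\in\mathcal{G}$. If we compute $h_i$ ourselves, it is a vertex of a polytope $\{x\in X: s_j\le a_j(x)\le s_j+1/I,\ \forall j\}$ with $s_j\in\mathcal{G}$, on which \eqref{eq:clear} is affine. Its encoding length thus has a polynomial bound that does not involve the weights. All the linear programs therefore have polynomial size.
\end{proof}

Because prices may react to the bids, Theorem~\ref{t:main} also applies to a whole market. Suppose that several rational pools use Algorithm~\ref{alg}, and that $p_i$ is a subgradient of a convex supply cost at the total cleared schedule. Bounding the supply cost below by this tangent shows that the optimal social welfare exceeds the welfare of the cleared schedules by at most the sum of the pools' surplus losses. The market therefore approaches efficiency at the rate \eqref{eq:rate}.

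\section{Recovering the forward problem}\label{s:rec}

In this section the pool is rational. We say that the data are i.i.d.\ if each pair $(z_i,p_i)$ is drawn from one fixed distribution, independently of the past.

\subsection{Imposing hard limits}

Algorithm~\ref{alg} represents a limit by a large drop in a curve. The bids of \citet{saez} consist instead of curves on the hourly consumptions together with hard limits. We can produce this format too, at a slower rate that is still polynomial. Let $J$ be a known set of indices such that $U_{jl}=0$ for $j\notin J$.

\begin{thm}\label{t:hard}
From $3I$ i.i.d.\ observations, a randomized polynomial-time algorithm computes limits $\hat b_j$ and a rule that assigns to each $z$ a $K$-step curve for each $j\in J$, with the following properties. The set $\hat X=\{x\in X:a_j(x)\le\hat b_j,\ \forall j\}$ is nonempty, and
\[
\E\max_j(\hat b_j-b_j)_+\le2mI^{1/4}\varepsilon_I .
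\]
For a new pair $(z,p)$, let $x^*$ solve \eqref{eq:FP} and let $\hat h$ be the schedule obtained by clearing the curves over $\hat X$. Then
\[
\E\big[S(x^*;z,p)-S(\hat h;z,p)\big]\le(1+2L)\big(3mI^{1/4}\varepsilon_I+\delta_K\big).
\]
If the $U_{jl}$ are known to be linear, the curves can be taken constant and $\delta_K$ can be omitted.
\end{thm}

\begin{proof}
We use three disjoint parts of the sample.

First, run Algorithm~\ref{alg} on $I$ observations with $I$ steps per curve, and keep the weights of a day chosen uniformly at random. Let $H(z,p)$ be the schedule cleared with these weights. The weights of day $i$ are independent of $(z_i,p_i)$. Theorem~\ref{t:main} therefore gives, for a new pair,
\begin{equation}\label{eq:H}
\E(a_j(H)-b_j)_+\le\varepsilon_I,\qquad\E[S(x^*)-S(H)]\le(1+2L)\varepsilon_I ,
\end{equation}
where we omit the arguments $z$ and $p$.

Second, evaluate $H$ at $q=\lceil I^{1/4}\rceil$ further pairs, obtaining $H_1,\ldots,H_q$. Set $\hat b_j=\max_k a_j(H_k)$, so that $H_1\in\hat X$. Bounding a maximum by a sum and using \eqref{eq:H}, we get $\E\max_j(\hat b_j-b_j)_+\le mq\varepsilon_I\le2mI^{1/4}\varepsilon_I$. By exchangeability, a new pair has $a_j(H)>\hat b_j$ with probability at most $1/(q+1)$. Define $H'=H$ if $H\in\hat X$, and $H'=H_1$ otherwise. The surplus varies by at most $1+L$ over $X$, and $\varepsilon_I\ge I^{-1/2}$. Thus
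\begin{equation}\label{eq:H2}
\E[S(H)-S(H')]\le\frac{(1+L)m}{q+1}\le(1+L)\,mI^{1/4}\varepsilon_I .
\end{equation}

Third, run Algorithm~\ref{alg} on $I$ further pairs, with polytope $\hat X$, the quantities in $J$, and artificial observations $y_i=x_i=H'(z_i,p_i)$. Again keep the weights of a random day. The bound on $D$ does not require the $x_i$ to be optimal, so Lemma~\ref{l:deficit} gives
\[
\E[S(H')-S(\hat h)]\le(1+2L)(\varepsilon_I+\delta_K).
\]
Adding this to \eqref{eq:H} and \eqref{eq:H2} proves the bound on the surplus.

For linear utilities, use in the third run only the payment test and the tests with $s\in\{0,1\}$. The $C_{ij}$ are then affine and are submitted unchanged. The proof of Theorem~\ref{t:main} bounds the remaining tests with $\delta_K=0$. These tests suffice in Lemma~\ref{l:deficit}, since a linear function on $[0,1]$ is a constant plus a nonnegative multiple of $u$ or of $1-u$.
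\end{proof}

The last statement covers inverse linear programming. Consider a program $\max\{(c-p)\cdot x:x\in X,\ Ax\le b\}$ with known $A$ and unknown $c$ and $b$. Take as quantities the coordinates and the rescaled rows of $A$. From polynomially many noisy solutions we obtain a program of the same form whose solutions are nearly feasible and nearly optimal for the true one, in expectation. The price distribution is arbitrary, and the program may be degenerate or badly conditioned. We do not claim that $\hat b$ tends to $b$, since a limit that is never reached cannot be identified.

\subsection{The least-squares error}

By \eqref{eq:noise}, $\E\|y_i-h_i\|_2^2=\E\|\xi_i\|_2^2+\E\|h_i-x_i\|_2^2$. The part of the squared error that the bidder can influence is therefore
\[
\mathrm{Err}=\frac1I\sum_{i=1}^I\E\|h_i-x_i\|_2^2 .
\]
Let $\Lambda\ge0$ be such that, for all admissible $(z,p)$, the solutions of \eqref{eq:FP} are exactly the maximizers over $X$ of
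\[
\bar S(x;z,p)=S(x;z,p)-\Lambda\sum_j(a_j(x)-b_j)_+ .
\]
Such a number exists. Indeed, $S$ is Lipschitz in $x$ uniformly in $(z,p)$, and the distance from $x\in X$ to the feasible set is at most a constant times the total violation \citep{hoffman}. The algorithm does not use $\Lambda$.

\begin{prop}\label{p:ls}
The bids of Algorithm~\ref{alg} have the following properties.
\begin{enumerate}
\item If the data are i.i.d.\ and \eqref{eq:FP} almost surely has a unique solution, then $\mathrm{Err}\to0$ as $I,K\to\infty$.
\item If each $p_{ik}$ has a density bounded by $\rho$, given the past, $z_i$ and the other coordinates of $p_i$, then
\[
\mathrm{Err}\le d\sqrt{8\rho\,(1+2L+m\Lambda)(\varepsilon_I+\delta_K)} .
\]
\end{enumerate}
\end{prop}

\begin{proof}
Let $\gamma_i=\bar S(x_i;z_i,p_i)-\bar S(h_i;z_i,p_i)\ge0$ and $\bar\gamma=\frac1I\sum_i\E\gamma_i$. By Theorem~\ref{t:main}, $\bar\gamma\le(1+2L+m\Lambda)(\varepsilon_I+\delta_K)$.

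For claim 1, fix $\zeta>0$. Let $\kappa(z,p)$ be the least optimality gap in $\bar S$ among the points of $X$ at distance at least $\zeta$ from the solution. By compactness, $\kappa>0$ almost surely. For every $t>0$,
\[
\frac1I\sum_i\Prob(\|h_i-x_i\|_2\ge\zeta)\le\Prob(\kappa\le t)+\bar\gamma/t .
\]
Let $I,K\to\infty$, then $t\to0$, and finally $\zeta\to0$.

For claim 2, fix a day and a coordinate $k$, and let $e_k$ be the unit vector. For $p\in\mathbb{R}^d$, let $x(p)$ be the lexicographically smallest maximizer of $\bar S(\cdot\,;z_i,p)$. For $t>0$, the optimality of $x'=x(p_i-te_k)$ gives
\[
t\,(h_{ik}-x'_k)\le\bar S(x';z_i,p_i)-\bar S(h_i;z_i,p_i)\le\gamma_i .
\]
Arguing in the same way at $p_i+te_k$, we get
\[
x_k(p_i+te_k)-\gamma_i/t\le h_{ik}\le x_k(p_i-te_k)+\gamma_i/t .
\]
The same inequalities hold for $x_{ik}$ with $0$ in place of $\gamma_i$. Hence
\[
|h_{ik}-x_{ik}|\le x_k(p_i-te_k)-x_k(p_i+te_k)+\gamma_i/t .
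\]
The argument also shows that $x_k(p)$ is non-increasing in $p_k$. It takes values in $[0,1]$, so the integral of $x_k(p-te_k)-x_k(p+te_k)$ over $p_k\in\mathbb{R}$ is at most $2t$. Therefore $\frac1I\sum_i\E|h_{ik}-x_{ik}|\le2\rho t+\bar\gamma/t$. Minimize over $t$, sum over $k$, and use $|h_{ik}-x_{ik}|\le1$.
\end{proof}

\section{Lower bounds}\label{s:lower}

\subsection{Statistical limits}

We show that every term of \eqref{eq:rate} is needed, even with unlimited computation.

\begin{thm}\label{t:lower}
Let $\sigma=r=1$. There is a constant $c>0$ such that, for all $m$, $I$, $K$ and every algorithm that submits $K$-step bids, possibly at random, each of the following holds for some rational pool with at most $m$ quantities and $L\le1$:
\begin{enumerate}
\item $\E\,\Loss\ge cK^{-2}$,
\item $\E\max\{\Loss,\max_j\Viol_j\}\ge c\min\{1,\sqrt{\ln(2m)/I}\}$,
\item $\E D\ge c\sqrt{(\ln I)/I}$.
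\end{enumerate}
Consequently, the minimax value of $\E D$ is
\[
\Theta\Big(\min\big\{1,\sqrt{\ln(2mI)/I}\big\}+K^{-2}\Big),
\]
and Algorithm~\ref{alg} attains it.
\end{thm}

\begin{proof}
The market breaks ties lexicographically throughout. In parts 2 and 3 we draw the pool at random, so the bound holds for at least one realization.

\emph{Part 1.} Take $X=[0,1]$, $a_1(x)=x$, $b_1=1$ and $U(x)=x-x^2/2$, with independent uniform prices on $[0,1]$. Then $x_i=1-p_i$, and the loss on day $i$ is $(h_i-x_i)^2/2$. For almost every price, the bid is cleared at $0$, at $1$ or at one of its breakpoints. These are at most $K+1$ points, fixed before $p_i$ is drawn. The mean squared distance from a uniform point of $[0,1]$ to such a set is at least $1/(12(K+1)^2)$.

\emph{Part 2.} Take $X=[0,1]^m$, $a_j(x)=x_j$, zero utility and $p_i=-(1,\ldots,1)/m$, so that $x_i=b$. Let $\pi=\min\{1/2,\ln(2m)/(2I)\}$ and $\tau=\sqrt\pi$. Draw the $b_j$ independently and uniformly from $\{0,\tau\}$. If $b_j=\tau$, then $y_{ij}=\tau$. If $b_j=0$, then, independently over $i$ and $j$, $y_{ij}=\tau-\tau/\pi$ with probability $\pi$ and $y_{ij}=\tau$ otherwise. This noise satisfies \eqref{eq:noise}.

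Call $j$ \emph{hidden} if $y_{ij}=\tau$ for all $i$. Since $(1-\pi)^I\ge e^{-2\pi I}\ge1/(2m)$, given the data each hidden $j$ has $b_j=0$ with probability at least $1/(3m)$, independently. Let $\bar h=\frac1I\sum_ih_i$, let $B$ be the set of hidden $j$ with $\bar h_j>\tau/8$, and let $Y=\max\{\Loss,\max_j\Viol_j\}\ge0$. We have $\Viol_j\ge\bar h_j-b_j$ and $\Loss=\frac1m\sum_j(b_j-\bar h_j)$.

If $|B|\ge m/8$, then with conditional probability at least $c_0=1-e^{-1/24}$ some $j\in B$ has $b_j=0$, and so $Y\ge\tau/8$. Suppose instead that $|B|<m/8$ and $\frac1m\sum_jb_j\ge\tau/2$. If $Y<\tau/8$, then $\bar h_j\le\tau/8$ outside $B$ and $\bar h_j\le9\tau/8$ in $B$. This gives $\frac1m\sum_j\bar h_j\le\tau/4$ and $\Loss\ge\tau/4$, a contradiction. Combining the two cases,
\[
\Prob(Y\ge\tau/8)\ge c_0\,\Prob\Big(\frac1m\sum_jb_j\ge\frac\tau2\Big)\ge\frac{c_0}2 .
\]

\emph{Part 3.} For $I<16$ the claim follows from part 2 and Lemma~\ref{l:deficit}. Otherwise let $Q=\lfloor\frac14\log_2I\rfloor$ and $\tau=\frac14\sqrt{Q/I}$, so that $\tau<2^{-Q-1}$. Take $X=[0,1]$, $a_1(x)=x$, $b_1=1$ and standard Gaussian noise. For each multiple $u$ of $2^{-Q}$ in $(0,1)$, draw an independent uniform sign $\omega_u$ and put $x(u)=u+\omega_u\tau$. These points increase with $u$. Hence there is a differentiable, concave, $1$-Lipschitz $U$ with $U'(x(u))=1-u$, and $x(u)$ is optimal at price $1-u$.

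Split the days into $Q$ consecutive blocks of at most $2I/Q$ days. The market maintains an interval, initially $[0,1]$. During a block it charges $1-u$, where $u$ is the midpoint of the interval. Let $\bar h$ be the average cleared schedule of the block. The market then keeps the upper half of the interval if $\bar h\le x(u)$, and the lower half otherwise.

Let $s$ be the midpoint of the final interval. In each block $|s-u|>\tau$, so $x(u)$ lies between $\bar h$ and $s$. By convexity, the block average of $|h_i-s|-|x_i-s|$ is at least $|\bar h-x(u)|$. The sign $\omega_u$ is independent of all that precedes the block. Its two values give laws for the block's observations with Kullback--Leibler divergence at most $(2I/Q)\,2\tau^2=1/4$. By Pinsker's inequality their total variation distance is below $1/2$, and so $\E|\bar h-x(u)|\ge\tau/2$. Since $|\cdot-s|$ is a sum of two hinges, $2\,\E D\ge\tau/2$.

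Finally, Lemma~\ref{l:deficit} turns parts 1 and 2 into lower bounds on $\E D$. The matching upper bound is Theorem~\ref{t:main}, together with $D\le1$.
\end{proof}

For the surplus loss and the violations taken together, parts 1 and 2 match Theorem~\ref{t:main} except that $\ln(2m)$ replaces $\ln(2mI)$.

\subsection{Computational limits}

We say that a quantity \emph{vanishes at a polynomial rate} if its expectation is at most $\mathrm{poly}(d,m,r)\,I^{-\alpha}$ for a fixed $\alpha>0$. If the pool itself behaves as a $K$-step bid, one might hope to remove $\delta_K$ by fitting the steps exactly, as is possible for one period. This already fails for $K=2$.

\begin{prop}\label{p:np}
Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm that submits two-step bids makes $\Loss$ vanish at a polynomial rate. This holds even for noiseless i.i.d.\ data, with $r=1$, $L\le1$, all $b_j=1$ and utilities with two linear pieces. Moreover, the least sum of squared errors of a two-step bid on given data is NP-hard to approximate within any factor.
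\end{prop}

\begin{proof}
Satisfiability is NP-complete for formulas in which each clause has only positive or only negative literals \citep{gold}. Take such a formula with $m$ variables and $q$ clauses. Let $X$ be the standard simplex in $\mathbb{R}^{2q}$, with two vertices $e_{c0}$ and $e_{c1}$ for each clause $c$. Define the linear function $a_j$ by
\[
(a_j(e_{c0}),a_j(e_{c1}))=\begin{cases}(1/2,1)&\text{if $j\in c$ and $c$ is positive},\\(0,1/2)&\text{if $j\in c$ and $c$ is negative},\\(0,0)&\text{if $j\notin c$}.\end{cases}
\]
Let $\lambda_c=|c|/2-1/4$ for a positive clause and $\lambda_c=1/4$ for a negative one. Each clause gives two price vectors, one for each $\lambda=\lambda_c\pm1/8$. They charge $0$ for $e_{c0}$, $-\lambda$ for $e_{c1}$ and $m+1$ for every other vertex. At both prices, the observed schedule is $x^c=(e_{c0}+e_{c1})/2$. We postpone the normalization of prices.

Suppose that the formula has a satisfying assignment. Let $U_j(u)=-(u-s_j)_+$, with $s_j=3/4$ for true variables and $s_j=1/4$ for false ones. Along the edge from $e_{c0}$ to $e_{c1}$, parametrized by $x_{c1}$, the cost $\sum_j(a_j(x)-s_j)_+$ has slope at most $\lambda_c-1/4$ before $x^c$ and at least $\lambda_c+1/4$ after it. If $x$ puts mass $\mu$ outside this edge, moving that mass to $e_{c0}$ saves $(m+1)\mu$ in payment and loses at most $m\mu$ in utility. At both prices of $c$, therefore,
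\begin{equation}\label{eq:sharp}
S(x^c)-S(x)\ge\tfrac18\big(\mu+|x_{c1}-\tfrac12|\big).
\end{equation}
In particular, the two-step bid $(U_j')_j$ reproduces the data exactly.

Conversely, call a two-step bid \emph{good} if, for every clause $c$ and both of its prices, the cleared schedule has $\mu+|x_{c1}-\frac12|<\frac14$. Let $c$ be positive. Both of its cleared schedules can then move within $X$ in the directions $\pm(e_{c1}-e_{c0})$, and both have $a_j\in(1/2,1)$ for $j\in c$. If no curve $f_j$ with $j\in c$ had its breakpoint in $(1/2,1)$, the first term of \eqref{eq:clear} would have the same derivative along $e_{c1}-e_{c0}$ at both schedules. By optimality, this derivative would equal $-\lambda$ for two different values of $\lambda$. So some $j\in c$ has its breakpoint in $(1/2,1)$. Likewise, each negative clause has a variable with its breakpoint in $(0,1/2)$. Setting $j$ to true exactly when its breakpoint is in $(1/2,1)$ satisfies the formula.

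The least squared error is thus zero if and only if the formula is satisfiable, and it is bounded away from zero otherwise. For the first claim, divide prices and utilities by $2q(m+1)$, and feed the algorithm uniformly random data points. If the formula is satisfiable, then after polynomially many days \eqref{eq:sharp} and Markov's inequality show that some submitted bid is good with probability at least $1/2$. Checking the assignment of each bid gives a randomized algorithm for satisfiability with one-sided error.
\end{proof}

Our model assumes that the quantities are known and that the features enter only the objective. Neither assumption can be removed in general. Recall that Boolean formulas in conjunctive normal form (CNF) cannot be PAC-learned in polynomial time if local pseudorandom generators with polynomial stretch exist \citep{daniely}.

\begin{prop}\label{p:cnf}
Consider either of the following variants of \eqref{eq:FP}, with zero utility and noiseless i.i.d.\ data:
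\begin{enumerate}
\item the functions $a_j$ are unknown;
\item the limits $b_j$ are unknown affine functions of $z$.
\end{enumerate}
Suppose that a polynomial-time algorithm, which may choose any $h_i\in X$ after seeing $z_i$ and $p_i$, makes $\Loss$ and every $\Viol_j$ vanish at a polynomial rate. Then CNF formulas are PAC-learnable in polynomial time.
\end{prop}

\begin{proof}
Let $f$ be a CNF formula with $k$ variables and $m$ clauses, none of which contains a variable twice. For $u\in[0,1]^k$, let $N_j(u)$ be the sum of the literals of clause $j$, where a literal is a coordinate of $u$ or one minus a coordinate.

For variant 1, let $x=(u,v)\in X=[0,1]^{k+1}$ and impose the limits $v\le N_j(u)$. These correspond to $a_j(x)=(v-N_j(u)+k)/(k+1)$ and $b_j=k/(k+1)$. For an example $\omega\in\{0,1\}^k$, choose $p$ so that $(2k+1)\,p\cdot x=2\|u-\omega\|_1-v$ on $X$, up to a constant. Then $\|p\|_1=1$.

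Let $\nu=\sum_j(v-N_j(u))_+$. Every $x\in X$ satisfies $v-f(\omega)\le\|u-\omega\|_1+\nu$. This is trivial if $f(\omega)=1$, and otherwise follows from a clause with $N_j(\omega)=0$. Hence $(\omega,f(\omega))$ is the optimal schedule, and labeled examples suffice to simulate the pool. The same inequality gives
\[
|v-f(\omega)|\le\big(2\|u-\omega\|_1-v+f(\omega)\big)+2\nu .
\]
At $x=h_i$, the right-hand side averages to $(2k+1)\Loss+2(k+1)\sum_j\Viol_j$. Freeze the algorithm at a random day and predict $f(\omega)$ by rounding $v$. The error of this predictor vanishes at a polynomial rate, and repetition with validation gives any desired confidence.

For variant 2, take $X=[0,1]$, $x=v$, $p=-1$, $z=(1,\omega)$ and the limits $v\le N_j(\omega)$. The same argument applies with $u=\omega$.
\end{proof}

\section{Conclusions}\label{s:conc}

We have shown that stepwise bids for consumers with unknown utilities and unknown inter-temporal limits can be learned from noisy data in polynomial time. In terms of surplus and feasibility, the multi-period problem is harder than the single-period one by only a logarithmic factor. For the deficit, which controls both, we have determined the minimax rate up to a constant. The rate also answers a question of market design: about $I^{1/4}$ steps per curve are enough to exploit $I$ days of data, and, up to a logarithmic factor, that many are needed.

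Some questions remain. We do not know whether the factor $\sqrt{\log I}$ is needed for the surplus loss alone. We do not claim that the rates of Theorem~\ref{t:hard} and Proposition~\ref{p:ls} are optimal. Proposition~\ref{p:np} uses general quantities, and leaves open whether an exact fit is tractable when the only couplings are ramps and cumulative energies. Finally, our results are theoretical, and the algorithm has yet to be tested on market data.

\end{document}
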